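# Inferring Automatic Sequences in an Unknown Base

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a $k$-automatic sequence with $m$ states and an $\ell$-automatic sequence with $n$ states are equal if they share their first $(m+n)^{O(1)}k^m\ell^n$ terms, where the implied constant depends on the bases. For $m,n\ge3$ this is tight up to the polynomial factor, which can be replaced by a constant exactly when $k$ and $\ell$ are multiplicatively dependent. As a consequence, for $m$ large in terms of $B$, exactly $B^{2m-2}$ initial terms are needed in the worst case to infer an $m$-state sequence whose base is only known to be at most $B$.

*Keywords:* Automatic sequences, state complexity, inference, Cobham's theorem

## 1. Motivation

A table of values of an automatic sequence does not come with a label that names its base. When the base $k$ is known, the length of table required for inference is settled by Sutner and Tetruashvili [12, Theorem 2.3]: for a word of state complexity $m$, the first $k^{2m-3}$ letters determine $m$, the first $k^{2m-2}$ determine the minimal machine, and neither number can be lowered. Their inference procedure, however, tries several bases in turn, and the theorem does not exclude a small machine in another base that fits the data and generates the wrong word.

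To exclude such machines one needs a finite form of Cobham's theorem [5]. The best earlier result that we know of is due to Mol, Rampersad, Shallit and Stipulanti [9], who build on a proof by Krebs [8]. For machines with $m$ and $n$ states that read the most significant digit first, in multiplicatively independent bases $k$ and $\ell$, they show that agreement on a prefix of length $\exp\exp O(m^4n^4)$ forces equality. Their lower bound is singly exponential. Kosoy [7] removes the dependence on the base in a different problem, that of bounding the number of mistakes in online prediction.

We will see in section 2.4 that, for any two fixed bases, the correct length is $k^m\ell^n$ up to a factor polynomial in $m+n$. The factor is bounded for dependent bases. For independent bases it is unbounded, because close powers of $k$ and $\ell$ give rise to unusually long common prefixes. The upper bounds hold for either reading direction, and for regular sequences over any field.

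Since the exponential term is exact and the remaining factor is controlled uniformly in the bases, we obtain exact thresholds for inference in section 3. If the base is only known to be at most $B$, and $m$ is at least a suitable constant times $B\log^5B$, then the two thresholds are still $B^{2m-3}$ and $B^{2m-2}$. If the base is unrestricted and the machine has at most $T$ transitions, the threshold is $3^{2\lfloor T/3\rfloor-2}$ for all large $T$.

## 2. Kernels and Common Prefixes

We use the terminology of [12]; see [2] for background. Let $\Sigma_k=\{0,\dots,k-1\}$ and write $\mathsf{rval}_k(w)$ for the value of $w\in\Sigma_k^\star$, read least significant digit first, with trailing zeros allowed. A *PDFA* is a complete deterministic automaton whose states are labeled by letters. It *generates* an infinite word $A$ if every input $w$ leads to a state labeled $A(\mathsf{rval}_k(w))$.

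The *decimation* $A[K,e]$ is the word $x\mapsto A(Kx+e)$, and the *$k$-kernel* of $A$ consists of all $A[k^j,e]$ with $j\ge0$ and $0\le e<k^j$. The least number of states of a PDFA generating $A$ is denoted $\mu_k(A)$. It equals the cardinality of the kernel, and is infinite if $A$ is not $k$-automatic.

**Definition 2.1** *Let $N_{k,\ell}(m,n)$ be the least $N$ such that any two words $A,A'$ with $\mu_k(A)\le m$, $\mu_\ell(A')\le n$ and a common prefix of length $N$ are equal.*

Moore [10] showed that two inequivalent states of a machine with $p$ states are separated by an input of length at most $p-2$. Applied to the disjoint union of two machines, this gives
$$N_{k,k}(m,n)\le k^{m+n-2}.\tag{1}$$

For distinct bases we work with linear spans of kernels. Fix a field $\mathbb F$.

**Definition 2.2** *For $f:\mathbb N\to\mathbb F$ let $V_j$ be the span of the sequences $f[k^j,e]$, $0\le e<k^j$. The* $k$-rank *of $f$ is the dimension of $\sum_{j\ge0}V_j$.*

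The sequences of finite $k$-rank are the $k$-regular sequences of [1]. If letters are coded as distinct rationals, a word $A$ has $k$-rank at most $\mu_k(A)$. The rank is also bounded by the number of states of a machine that reads the most significant digit first, with leading zeros allowed: every kernel element, evaluated at $x$, is a function of the state reached on $x$.

For $K=k^j$ the vectors $(f(Kx+e))_{0\le e<K}$, $x\in\mathbb N$, are the *$K$-blocks* of $f$. Since row rank equals column rank, they span a space of dimension $\dim V_j$.

Throughout this section, $k,\ell\ge2$ and $m,n\ge1$, the sequence $f$ has $k$-rank at most $m$, the sequence $g$ has $\ell$-rank at most $n$, and
$$s=k\ell(m+n).$$

### 2.1. Decimation and Recurrences

Intervals are sets of consecutive integers. For $J=[a,b)$ with integer endpoints, or with $b=\infty$, put $KJ=[Ka,Kb)$. Let $\sigma$ be the shift on two-sided sequences, $(\sigma u)(x)=u(x+1)$.

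**Definition 2.3** *A polynomial $P\in\mathbb F[z]$ with $P(0)\ne0$* governs *a sequence $h$ on an interval $I$ if $h$ agrees on $I$ with some $u:\mathbb Z\to\mathbb F$ such that $P(\sigma)u=0$. If this holds with $\deg P\le D$, then $h$ has* order at most $D$ on $I$.

Such a recurrence can be run in both directions. Hence $P$ governs $h$ on $I$ as soon as all instances of the recurrence that lie inside $I$ hold. Also, a two-sided solution that vanishes at $\deg P$ consecutive points is zero.

**Proposition 2.1**

1. *Let $u$ have order at most $D$ on $\mathbb Z$ and let $h$ have order at most $D'$ on $I$. If they agree at $D+D'$ consecutive points of $I$, they agree on $I$.*
2. *If $h$ has order at most $D$ on $KJ$, then one polynomial of degree at most $D$ governs all the $h[K,e]$, $0\le e<K$, on $J$.*
3. *If $P$ governs all these decimations on $J$, then $P(z^K)$ governs $h$ on $KJ$.*

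*Proof.* For the first claim, the product of the two polynomials governs $u-h$ on $I$. For the second, let $P$ govern $h$ on $KJ$ and take the characteristic polynomial of the invertible map $\sigma^K$ on $\ker P(\sigma)$. For the third, interleave the two-sided solutions. □

The next lemma splits $m$ into a transient part and a recurrent part. This splitting is the source of the exact exponent.

**Lemma 2.1** *There are integers $t\ge0$ and $c\ge1$ with $t+c=m$, and a space $W$ closed under the decimations $h\mapsto h[k,e]$, $e\in\Sigma_k$, such that*
$$V_j+V_{j+1}+\dots+V_{j+c-1}=W\qquad\text{for all }j\ge t.$$

*Proof.* We may assume $f\ne0$, so that no $V_j$ is zero. For a space $U$ let $\mathcal DU$ be the span of all $h[k,e]$ with $h\in U$, $e\in\Sigma_k$. Then $\mathcal DV_j=V_{j+1}$.

The spaces $W_j=\sum_{i\ge j}V_i$ satisfy $W_{j+1}=\mathcal DW_j$, so they decrease strictly until they become constant. Let $W$ be the limit and $c=\dim W$. Since $\dim W_0\le m$, we have $W_j=W$ for $j\ge t=m-c$.

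For such $j$ let $U_p=V_j+\dots+V_{j+p-1}$, with $U_0=0$. Since $U_{p+1}=V_j+\mathcal DU_p$, these spaces increase strictly until they reach their union $W$. Hence $U_c=W$. □

We write $t'$ and $c'$ for the corresponding numbers for $g$, so that $t'+c'=n$.

**Lemma 2.2** *Let $J\subseteq\mathbb N$ be an interval, and suppose $f$ has order at most $D$ on $k^jJ$ for $c$ consecutive values $j\ge t$. Then one polynomial of degree at most $mD$ governs every element of $W$ on $J$. Moreover, $f$ has order at most $mDk^j$ on $k^jJ$ for every $j\ge t$.*

*Proof.* Proposition 2.1(2) gives one polynomial for each of the $c$ spaces $V_j$. Their product governs the sum $W$ of these spaces on $J$. Since $V_j\subseteq W$ for every $j\ge t$, the last claim follows from Proposition 2.1(3). □

### 2.2. Dependent Bases

Passing to a common power of two dependent bases is too wasteful: for bases 4 and 8 it yields a bound of order $64^{m+n}$. Instead we measure rank across a cut, as in Nisan [11], and use the familiar device of separate variables for each digit position.

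**Theorem 2.1** *Let $k\le\ell$ be multiplicatively dependent. If $f$ and $g$ agree on $[0,k^m\ell^{n+1})$, then $f=g$.*

*Proof.* Write $k=b^\alpha$ and $\ell=b^\beta$ with $\alpha\le\beta$. Suppose $h=f-g\ne0$, and let $L\ge0$ be least such that $h$ does not vanish identically on $[0,b^L)$. It suffices to show $L+2-\beta\le\alpha m+\beta n$, and we may assume the left side is positive.

Take indeterminates $z_{i,e}$ for $i\in\mathbb Z$ and $e\in\Sigma_b$. For a sequence $\varphi$ and $i\le j$ put
$$M_\varphi(i,j)=\sum_{w\in\Sigma_b^{j-i}}\varphi(\mathsf{rval}_b(w))\,z_{i+1,w_1}\cdots z_{j,w_{j-i}}.$$
Regard $M_\varphi$ as a square matrix over the field of rational functions, with rows $-L\le i\le1-\beta$ and columns $0\le j\le L+1-\beta$. The entry $M_h(i,j)$ is zero for $j-i<L$ and nonzero for $j-i=L$. So $M_h$ is triangular of rank $L+2-\beta$.

Now consider row $i$ of $M_f$. Choose $p\equiv i\pmod\alpha$ with $1-\alpha\le p\le0$. Then $i\le p\le j$ for every column $j$. Splitting each $w$ after $p-i$ digits expresses the row as a linear combination of vectors $(M_\varphi(p,j))_j$ with $\varphi$ in the $k$-kernel of $f$. These vectors are linear in $\varphi$ and there are $\alpha$ choices of $p$, so $M_f$ has rank at most $\alpha m$. In the same way $M_g$ has rank at most $\beta n$. Since $M_h=M_f-M_g$, we are done. □

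### 2.3. Independent Bases

In this subsection $k$ and $\ell$ are multiplicatively independent, so $k\ell\ge6$. As in Krebs [8], we compare blocks in the two bases to find local regularity, and then glue overlapping intervals. Recurrences take the place of his periods. We will show that only a few well-separated places can lack a short recurrence, while one such place produces many others. The second step is in the spirit of Furstenberg's theorem [6] on sets invariant under two independent multiplications.

Put $\gamma=\lceil2\log_2k\,\log_2\ell\rceil\ge4$.

**Proposition 2.2** *Let $K=k^i$, $\Lambda=\ell^j$ and $H=\max(K,\Lambda)/\gcd(K,\Lambda)$. Then $\max(K,\Lambda)\le H^\gamma$.*

*Proof.* Write $v_p$ for the $p$-adic valuation. By independence there are primes $p,q$ with $\Delta=v_p(k)v_q(\ell)-v_q(k)v_p(\ell)\ne0$. We have
$$i\Delta=v_p(K/\Lambda)\,v_q(\ell)-v_q(K/\Lambda)\,v_p(\ell),$$
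and both valuations of $K/\Lambda$ are at most $\log_2H$ in absolute value. Thus $i\le2\log_2\ell\,\log_2H$, and $K\le H^\gamma$. The bound for $\Lambda$ is symmetric. □

We also need the theorem of Baker and Wüstholz [3] for two logarithms. It provides an integer $\kappa$ with $1\le\kappa\le C_0\gamma$, where $C_0$ is an effective absolute constant, such that
$$|a\log k-b\log\ell|\ge H^{-\kappa}\tag{2}$$
whenever $H\ge3$ and $a,b$ are integers, not both zero, with $|a|,|b|\le H$. Set
$$d=s^{2\gamma},\qquad G=2s^{7\kappa},\qquad \varepsilon=\frac1{s^6G},\qquad R=4d\,(sG)^{\gamma+1}.$$
Note that $s^2d/R\le\varepsilon$, and that $R=s^{O(\gamma^2)}$ with an effective absolute constant.

**Lemma 2.3** *Suppose $f=g$ on an interval $I$, and $f$ has order at most $D$ on $I$, where $|I|\ge sD$. Then $f$ has order at most $d$ on $I$.*

*Proof.* Let $u$ be a two-sided sequence of order at most $D$ that agrees with $f$ on $I$. Let $P$ be its minimal polynomial and $r=\deg P$. We may assume $r\ge1$. Let $K$ and $\Lambda$ be the least powers of $k$ and $\ell$ that are at least $r$.

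Since $|I|\ge(m+2)K$, the interval contains $m+1$ consecutive $K$-blocks of $f$, and these are linearly dependent. So there is a nonzero polynomial $Q$ of degree at most $m$ such that $Q(\sigma^K)u$ vanishes at $K\ge r$ consecutive points. This sequence is annihilated by $P(\sigma)$, so it is zero and $P$ divides $Q(z^K)$. Similarly, $P$ divides $Q'(z^\Lambda)$ for a nonzero $Q'$ of degree at most $n$. As $P(0)\ne0$, we may assume $Q(0)Q'(0)\ne0$.

Over the algebraic closure, and up to constants, $Q(z^K)$ is a product of at most $m$ binomials $z^K-a$, and $Q'(z^\Lambda)$ is a product of at most $n$ binomials $z^\Lambda-a'$, with $a,a'\ne0$. Modulo a common divisor of two such binomials, $z$ is invertible and $z^{\gcd(K,\Lambda)}$ is constant. That divisor therefore has degree at most $\gcd(K,\Lambda)$. The gcd of two products divides the product of the pairwise gcds, so
$$r\le mn\gcd(K,\Lambda).$$
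In Proposition 2.2 we now have $H\le k\ell mn\le s^2$, whence $r\le K\le d$. □

**Definition 2.4** *A number $x\in\mathbb N$ is a* defect *of $f$ if $f$ does not have order at most $d$ on the window $[x,x+2d]$.*

Consecutive windows share $2d$ points. By Proposition 2.1(1), if an interval with at least $2d+1$ points contains no defect, then $f$ has order at most $d$ on it.

**Lemma 2.4** *Let $X\ge R$ and suppose $f=g$ on $[X/2,3X)$. Any set of defects of $f$ in $[X,2X)$ with mutual distances at least $X/G$ has at most $s^5$ elements.*

*Proof.* Suppose the set is larger. Let $K$ be the largest power of $k$ not exceeding $X/G$, so that $K>X/(kG)\ge4d(sG)^\gamma$. Let $\Lambda$ be the power of $\ell$ with $3K\le\Lambda<3\ell K$. Index each defect $x$ in the set by $y=\lfloor x/K\rfloor$. The indices are distinct and differ by at most $kG$. The interval $I_y=[K(y-1),K(y+2))$ lies in $[X/2,3X)$.

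Let $\delta_y=K(y-1)\bmod\Lambda$. These offsets are distinct, since $\Lambda/\gcd(K,\Lambda)\ge\Lambda^{1/\gamma}>kG$ by Proposition 2.2. Put $E=\lfloor K/s^2\rfloor$. We can cover $[0,\Lambda)$ by at most $6\ell s^2+1\le2s^3$ intervals of length $E$. One of them, say $[\delta,\delta+E)$, contains more than $s^2/2>6mn$ offsets. Keep only the corresponding indices, and write $\delta_y=\delta+e_y$.

Define two-sided sequences by
$$v_y(i)=f(K(y-1)+i)\quad(0\le i<3K),$$
$$\hat w_y(i)=g(K(y-1)-\delta_y+i)\quad(0\le i<2\Lambda),$$
with value zero elsewhere, and let $w_y=\sigma^\delta\hat w_y$. Each $v_y$ consists of three $K$-blocks of $f$, and each $\hat w_y$ of two $\Lambda$-blocks of $g$. So the $v_y$ span a space $U$ of dimension at most $3m$, and the $w_y$ span a space $U'$ of dimension at most $2n$. Since $f=g$ on $I_y$,
$$v_y-\sigma^{e_y}w_y\ \text{ vanishes on }[0,3K).\tag{3}$$

In $(U\oplus U')\otimes\mathbb F(z)$ consider the vectors $\rho_y=(v_y,-z^{e_y}w_y)$. We claim that some $(v_y,0)$ lies in their $\mathbb F(z)$-span. Pass to the quotient by this span and fix a basis. For a nonzero vector let $\nu$ be the least order at $z=0$ of its coordinates. Vectors with distinct values of $\nu$ are linearly independent over $\mathbb F$. Hence $\nu$ takes at most $3m$ values on the image of $U$ and at most $2n$ on the image of $U'$. In the quotient, $\bar v_y=z^{e_y}\bar w_y$. If no $\bar v_y$ were zero, the distinct numbers $e_y=\nu(\bar v_y)-\nu(\bar w_y)$ would take at most $6mn$ values. This proves the claim.

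Fix such a $y$ and put $D=(3m+2n)E\le K/(2s)$. By Cramer's rule there are polynomials $P\ne0$ and $Q_{y'}$, all of degree at most $D$, with
$$P\cdot(v_y,0)=\sum_{y'}Q_{y'}\rho_{y'}.$$
Substitute $\sigma$ for $z$ and add the two components. By (3), $P(\sigma)v_y$ vanishes on $[0,3K-D)$. After removing any factors $z$ from $P$, we see that $v_y$ has order at most $D$ on $[D,3K-D)$.

This interval has at least $2K\ge sD$ points. By Lemma 2.3, $f$ has order at most $d$ on the corresponding part of $I_y$. Since $D\le K/2$ and $2d\le K/2$, that part contains the window of the defect indexed by $y$, a contradiction. □

On the other hand, defects can be moved up and down.

**Lemma 2.5** *Let $x$ be a defect of $f$, and suppose $f=g$ on $[x/2,2x)$.*

1. *If $x\ge Rk^t$, then $f$ has a defect $x'$ with $|\log(x'/x)-q\log k|\le\varepsilon$ for some integer $1\le q\le c$.*
2. *If $x\ge Rk^m$, then $f$ has a defect $x'$ with $|\log(x'/x)+q\log k|\le\varepsilon$ for some integer $1\le q\le c$.*

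*The same holds for $g$, with $\ell,n,t',c'$ in place of $k,m,t,c$.*

*Proof.* Let $j=t$ in the first case and $j=m$ in the second. Put $y=\lfloor x/k^j\rfloor\ge R$ and $J=[y,y+s^2d)$. The interval $k^jJ$ contains the window of $x$ and lies in $[x/2,2x)$.

Suppose $f$ had order at most $d$ on $k^iJ$ for $c$ consecutive values $i\ge t$. By Lemma 2.2 it would have order at most $mdk^j$ on $k^jJ$, an interval of length $s^2dk^j$. Lemma 2.3 would reduce this order to $d$, although $x$ is a defect.

Hence $k^iJ$ contains a defect $x'$ for some $i\in[t+1,m]$ in the first case, and for some $i\in[t,m-1]$ in the second. Both $x/k^j$ and $x'/k^i$ lie between $y$ and $y+s^2d$, so
$$|\log(x'/x)-(i-j)\log k|\le s^2d/R\le\varepsilon.\qquad\square$$

**Theorem 2.2** *Let $k$ and $\ell$ be multiplicatively independent and let $Y\ge1$ be an integer. If $f$ and $g$ agree on $[Y,\,12Rk^m\ell^nY)$, then they agree on $[Y,\infty)$ and ultimately satisfy a linear recurrence of order at most $d$.*

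*Proof.* Put
$$Z=2RYk^t\ell^{t'},\qquad M=Zk^c\ell^{c'}=2RYk^m\ell^n,\qquad\Omega=[Z/2,2M).$$
Then $f=g$ on $[Z/4,6M)$. In particular, $f$ and $g$ have the same defects in $\Omega$. We first show that there are none.

Let $x\in\Omega$ be a defect, and note that $e^\varepsilon<2$. If $x\ge Zk^c$, then Lemma 2.5(2) applies to $f$ and gives a defect in $[Z/2,x]$. If $x<Zk^c$, then Lemma 2.5(1) applies to $g$ and gives a defect in $[x,2M)$. In both cases the new defect is in $\Omega$, so we can iterate and obtain defects $x_0,x_1,\dots,x_{s^6}$.

For $i<j$, the number $\log(x_j/x_i)$ is within $s^6\varepsilon=1/G$ of $b\log\ell-a\log k$, where $0\le a,b\le s^7$ are integers, not both zero. By (2) this linear form has absolute value at least $2/G$. Hence
$$|\log(x_j/x_i)|\ge1/G.$$
Cover $\Omega$ by the intervals $[X,2X)$ with $X=2^iZ/2<2M$, $i\ge0$. There are at most $3+m\log_2k+n\log_2\ell\le s$ of them. One of them contains more than $s^5$ of our defects, at mutual distances at least $X/G$. This contradicts Lemma 2.4.

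Thus $f$ and $g$ agree on $\Omega$ with a two-sided sequence $u$ of order at most $d$. It remains to show that this agreement continues forever.

Put $a=Z/k^t$ and $J=[a,2ka)$. Then $k^jJ\subseteq\Omega$ for $t\le j<m$. By Lemma 2.2 a polynomial $P$ of degree at most $md$ governs all of $W$ on $J$. Suppose $P$ governs all of $W$ on $[a,b)$, where $b\ge2ka$. Since $W$ is closed under decimation, $P(z^k)$ governs every $h\in W$ on $[ka,kb)$. The two intervals share at least $ka\ge(k+1)md$ points, so $P$ governs $h$ on $[a,kb)$ by Proposition 2.1(1). By induction, $P$ governs all of $W$ on $[a,\infty)$.

As $V_t\subseteq W$, the sequence $f$ has order at most $mdk^t$ on $[Z,\infty)$. It agrees with $u$ on $[Z,2Z)$, and $Z\ge mdk^t+d$, so $f=u$ on $[Z,\infty)$. The same argument applies to $g$. On $[Y,Z)$ the two sequences agree by hypothesis. □

Taking $f=g$ recovers, over a field, Bell's extension [4] of Cobham's theorem to regular sequences.

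### 2.4. The Length of a Common Prefix

For the lower bounds we identify subsets of $\mathbb N$ with their characteristic words. The following sets use a single cycle of states to encode both their first element and the gap after it.

**Proposition 2.3** *Let $0\le\lambda\le q$, $0\le a<k^\lambda$ and $a<v<k^q$, with $v\equiv a\pmod{k^\lambda}$. The orbit $O$ of $a$ under $x\mapsto v+k^qx$ satisfies $\mu_k(O)\le q+2$.*

*Proof.* Let $O_j=O[k^j,v\bmod k^j]$ for $0\le j\le q$. The elements of $O$ congruent to $v$ modulo $k^q$ are exactly those other than $a$, so $O_q=O=O_0$. For $j<q$, decimating $O_j$ by the next digit of $v$ gives $O_{j+1}$. For any other digit only $a$ can contribute, so the result is empty if $j<\lambda$ and is contained in $\{0\}$ otherwise. The kernel is therefore contained in $\{O_0,\dots,O_{q-1},\{0\},\emptyset\}$. □

**Theorem 2.3** *There is an effective absolute constant $C$ such that, for all $k,\ell\ge2$ and $m,n\ge1$,*
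$$N_{k,\ell}(m,n)\le\bigl(k\ell(m+n)\bigr)^{C(\log k\,\log\ell)^2}\,k^m\ell^n.\tag{4}$$
*Moreover:*

1. *If $m,n\ge3$, then $N_{k,\ell}(m,n)>\frac12k^{m-2}\ell^{n-2}$.*
2. *If $k$ and $\ell$ are multiplicatively dependent, then $N_{k,\ell}(m,n)\le\max(k,\ell)\,k^m\ell^n$.*
3. *If they are independent, there is $\eta=\eta(k,\ell)>0$ such that $N_{k,\ell}(m,n)\ge\eta\,(m+n)\,k^m\ell^n$ for infinitely many pairs $(m,n)$.*

*Proof.* The upper bounds follow from Theorem 2.1 and from Theorem 2.2 with $Y=1$. For the lower bounds put $K=k^{m-2}$ and $\Lambda=\ell^{n-2}$. By symmetry assume $K\le\Lambda$.

For the first claim let $A=\{0,K-1\}$. Its $k$-kernel consists of $A$, the empty set, and the sets $\{k^j-1\}$ with $0\le j<m-2$. So $\mu_k(A)\le m$. Let $A'$ be the orbit of $0$ under $x\mapsto K-1+\Lambda x$. Then $\mu_\ell(A')\le n$ by Proposition 2.3. The two words first differ at $(K-1)(\Lambda+1)\ge K\Lambda/2$.

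For the third claim we have $K<\Lambda$. Suppose $a$ is an integer with
$$1\le a\le\min\left(\frac{K}{2(\Lambda-K)},\ \sqrt{\frac{K}{4k\ell}}\right).\tag{5}$$
Let $k^\lambda\le ka$ and $\ell^{\lambda'}\le\ell a$ be the least powers exceeding $a$. Both are at most $K$. Let $y$ be the least integer greater than $a+a\Lambda$ that is congruent to $a$ modulo $k^\lambda\ell^{\lambda'}$. Then
$$y\le a\Lambda+a+k\ell a^2<a\Lambda+K/2\le(a+1)K.$$
So Proposition 2.3 applies in base $k$ with $v=y-aK$, and in base $\ell$ with $v=y-a\Lambda$. The two orbits of $a$ have state complexities at most $m$ and $n$. They begin
$$a,\ y,\ y+K(y-a)\qquad\text{and}\qquad a,\ y,\ y+\Lambda(y-a).$$
Since $y-a>a\Lambda$, it follows that
$$N_{k,\ell}(m,n)>aK\Lambda.\tag{6}$$
By Dirichlet's approximation theorem there are infinitely many pairs with $|\log(\Lambda/K)|=O(1/(m+n))$. For the large ones, (5) permits $a$ to be a fixed positive multiple of $m+n$, rounded down. □

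For fixed independent bases, (4), (5) and (6) together imply that $|q\log k-q'\log\ell|$ is bounded below by a fixed negative power of $q+q'$. Thus a Diophantine estimate like (2) is implicit in any proof of (4).

Since the upper bounds depend only on rank, they also apply to the machines in [9], and replace the doubly exponential bound given there.

## 3. Inferring the Base

We return to inference. Write $\mu_{\le B}(A)=\min_{2\le k\le B}\mu_k(A)$ for the state complexity of $A$ when all bases up to $B$ are allowed.

**Theorem 3.1** *There is an effective absolute constant $C_1$ with the following property. Let $B\ge2$ and $m\ge C_1B\log^5B$, and let $A\ne A'$ be words with $\mu_{\le B}(A),\mu_{\le B}(A')\le m$. Then $A$ and $A'$ differ within their first $B^{2m-2}$ letters. If $\mu_{\le B}(A')<m$, they differ within their first $B^{2m-3}$ letters. Both bounds are tight, for a word $A$ with $\mu_{\le B}(A)=m$.*

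*Proof.* Choose bases $k,\ell\le B$ that attain the two minima. If $k=\ell=B$, use (1). Otherwise $k\ell\le B(B-1)$, and (4) gives
$$N_{k,\ell}(m,m)\le(2B^2m)^{C\log^4B}\,e^{-m/B}\,B^{2m}.$$
This is at most $B^{2m-3}$ provided $m/B\ge3\log B+C\log^4B\,\log(2B^2m)$, which holds when $C_1$ is large enough.

For tightness we carry the binary examples of [12] over to base $B$. Let $\#(x)$ count the digits $B-1$ in the expansion of $x$, and put
$$A_1=\{\,x\mid\#(x)\equiv m-2\pmod{m-1}\,\},$$
$$A_2=\{\,x\mid\#(x)\equiv m-2\pmod m\,\},$$
$$A_3=\{\,x\mid\#(x)=m-2\,\}.$$
Counters with $m-1$, $m$ and $m$ states generate these words. The word $A_2$ first differs from $A_1$ at position $B^{2m-3}-1$, and from $A_3$ at position $B^{2m-2}-1$. Finally, $\mu_{\le B}(A_2)=m$, since otherwise the second upper bound would apply to $A_3$ and $A_2$. □

So, in this range of $m$, a prefix of length $B^{2m-3}$ determines the complexity $m=\mu_{\le B}(A)$, as the least complexity of any word with that prefix. A prefix of length $B^{2m-2}$ determines the word, and with it the possible bases and their minimal machines. Given $B$ and $m$, these can be computed with the kernel algorithm of [12], which closes $\{A\}$ under the decimations $[k,e]$.

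```
1    // input: the first B^(2m-2) letters of A
2
3    for k = 2, ..., B do
4        run the kernel algorithm in base k, identifying two
5            decimations if their first k^(m-2) letters agree;
6        skip k as soon as more than m states appear;
7        output the machine if it reproduces the input;
```

All strides encountered are at most $k^m$, so the input is long enough. If $\mu_k(A)\le m$, the test in lines 4 and 5 is exact by Moore's bound, and the minimal PDFA is produced. Conversely, states are labeled by first letters, so every transition on $0$ preserves labels and every machine constructed generates some word. If the machine passes line 7, that word is $A$ by Theorem 3.1.

The bound on the base can be dropped if we measure a machine by its number of transitions. Define the *size* of $A$ to be $\min_{k\ge2}k\,\mu_k(A)$.

**Theorem 3.2** *There is an effective absolute constant $T_0$ such that, for $T\ge T_0$, two distinct words of size at most $T$ differ within their first $3^{2\lfloor T/3\rfloor-2}$ letters. This bound is tight.*

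*Proof.* The two words are generated in bases $k,\ell\le T$ with at most $m=\lfloor T/k\rfloor$ and $n=\lfloor T/\ell\rfloor$ states. For $k=\ell=3$ use (1). Every integer $k\ge2$ other than 3 satisfies $k^{1/k}\le2^{1/2}<3^{1/3}$. In all other cases (4) therefore gives
$$N_{k,\ell}(m,n)\le(2T^2)^{C\log^4T}\,2^{T/2}3^{T/3}=(2T^2)^{C\log^4T}\,(8/9)^{T/6}\,3^{2T/3}.$$
For large $T$ this is less than $3^{2T/3-4}\le3^{2\lfloor T/3\rfloor-2}$. Tightness follows from $A_2$ and $A_3$ with $B=3$ and $m=\lfloor T/3\rfloor$. □

The constants $C_1$ and $T_0$ inherit the large constant in (2), and we have not determined the thresholds for small machines. For independent bases, the exact order of the factor in front of $k^m\ell^n$ also remains open.
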